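# Necessary and Sufficient Conditions for Consistent Estimation of a Structural Distribution from Sparse Blocks of Counts

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study $n$ mixed Poisson counts with a known sparsity rate $\tau$, divided into known blocks. Radavičius (2020) estimated their structural distribution under the assumption that the blocks approximately follow a parametric model whose parameters can be estimated consistently block by block. We replace this assumption by a weaker bias–variance condition, which is also necessary when the blocks vary freely. The main result gives the condition an explicit form. Let $n\tau^R=O(1)$, let the block sizes tend to infinity, and let the latent block distributions approach a known compact family, parametric or not, with all $R$-th moments bounded. Then a consistent estimator exists if and only if the Laplace transform can be approximated on the family by certain products of moments, determined by $n$, $\tau$ and the block sizes. In this setting one minimum distance estimator is consistent whenever any estimator is, even if almost all blocks contain no observation. We deduce exact thresholds for Gamma, zero-inflated Gamma and binomial families.

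*Keywords:* structural distribution, Poisson mixture, sparsity rate, incidental parameters, moment matching, consistency.

## 1. Introduction

Suppose that $N$ observations fall into $n$ cells with probabilities $p_1,\dots,p_n$, and that $N=O(n)$ as $n\to\infty$. This is the scheme with a large number of rare events of Khmaladze (1988). A typical cell receives too few observations for its probability to be estimated, so attention turns to the collection of probabilities without their labels.

**Structural distribution** This collection is described by the empirical distribution of the numbers $np_j$, whose weak limit $G$ is called the structural distribution. Inserting relative frequencies does not in general estimate $G$ consistently. When $p_j$ varies regularly with $j$, grouping or smoothing neighbouring cells does (Klaassen and Mnatsakanov 2000; van Es, Klaassen, and Mnatsakanov 2003).

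Radavičius (2020) extended grouping to a hierarchical Poisson scheme in which the sparsity rate $\tau$, the analogue of $N/n$, may vanish. The cells are divided into blocks, each approximately described by a parametric family. His theorem says that if the block parameters have estimators which are consistent on average, then the mixture of the fitted distributions is consistent for $G$. It does not say when such estimators exist or whether they are needed.

**Poisson mixture** Without blocks, the task is to recover a Poisson mixing distribution. For fixed $\tau$ the optimal rates are logarithmic (Klaassen and Mnatsakanov 2020; Miao, Kong, Vinayak, Sun, and Han 2024). In the related problem of the profile of a finite population, the sampling fraction must be of larger order than $1/\log n$ (Jana, Polyanskiy, and Wu 2020). For parametric weak-signal models with identically distributed observations, Balanov, Bendory, and Edidin (2026) relate the sample complexity to the first identifying order of a likelihood expansion. Here every block has its own unknown parameter, and the block sizes enter as additional scales.

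This paper determines when the information in the blocks is sufficient. Theorem 1 weakens the assumptions of Radavičius (2020) to a condition that is also necessary when the blocks vary freely, with no restriction on $\tau$ or on moments. Theorem 2, the main result, assumes polynomial sparsity, growing blocks, a compact family and a moment bound. It gives a necessary and sufficient condition involving only the design and the family. The gain can be polynomial. In one example with $\tau=n^{-2/3}$, estimating the block parameters requires blocks much larger than $n^{2/3}$, whereas the exact threshold for estimating $G$ is $n^{1/3}$.

Several tools are borrowed. The converse in Theorem 1 adapts to unequal blocks the duality argument of Polyanskiy and Wu (2021), which treats a common observation kernel and builds on Donoho and Liu (1991). The pairing of polynomial approximation with moment matching priors follows Lepski, Nemirovski, and Spokoiny (1999) and Wu and Yang (2016). Distributions were fitted to estimated moments by Tian, Kong, and Valiant (2017) and Han, Jiao, and Weissman (2018). Our contribution is to identify which *products* of moments can be recovered from blocks of given sizes, and to prove that nothing outside their closed span can be.

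Section 2 contains the model, the results and examples. Section 3 contains the proofs.

## 2. Structural distribution estimators

Let the pairs $(\lambda_j,y_j)$, $j=1,\dots,n$, be independent, with

$$[y_j\mid\lambda_j]\sim Poisson(\tau\lambda_j),\qquad \lambda_j\sim Q_j=Q_j^{(n)}.$$

The rate $\tau=\tau(n)>0$ is known. The *array* $(Q_j^{(n)})$ of distributions on $[0,\infty)$ is unknown. For each $n$ we are given a partition $\Delta_0,\dots,\Delta_L$ of $\{1,\dots,n\}$, in which only $\Delta_0$ may be empty. Put

$$n_\ell:=|\Delta_\ell|,\qquad w_\ell:=\frac{n_\ell}{n},\qquad G_{n,\ell}:=\frac1{n_\ell}\sum_{j\in\Delta_\ell}Q_j,\qquad G_n:=\frac1n\sum_{j=1}^nQ_j .$$

We assume throughout that $w_0\to0$. Sums, maxima and minima over $\ell$ run over $1,\dots,L$. We say that $x_\ell=x_\ell(n)\to\infty$ *in weight* if $\sum_\ell w_\ell\mathbf 1(x_\ell<t)\to0$ for every $t$.

Write $\Pi$ for the Lévy–Prokhorov distance. An estimator is *consistent* for an array if its $\Pi$-distance from $G_n$ tends to zero in probability. When $G_n$ converges weakly to a structural distribution $G$, this is consistency for $G$.

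The assumptions of Radavičius (2020) concern a family $\{F_\theta\}$ with a Euclidean parameter $\theta\in\Theta$:

- (P1) $\max_\ell\Pi(G_{n,\ell},F_{\theta_\ell})\to0$ for some $\theta_\ell=\theta_\ell(n)$.
- (P2) $\sum_\ell w_\ell\delta_{\theta_\ell}$ converges weakly to a distribution on $\Theta$.
- (P3) $\theta\mapsto F_\theta$ is uniformly continuous.
- (P4) Some estimators $\hat\theta_\ell$, each based on its own block, satisfy $\sum_\ell w_\ell\,\mathbb P\{|\hat\theta_\ell-\theta_\ell|>\varepsilon\}\to0$ for all $\varepsilon>0$.

**A general condition** Let $\varphi_s(F):=\int e^{-su}\,dF(u)$ for $s=1,2,\dots$.

**Assumption (A):** For every $s$ there are statistics $T_{\ell,s}=T_{\ell,s}^{(n)}(y_j,\ j\in\Delta_\ell)$ such that

$$\sum_\ell w_\ell\Big(|\mathbb ET_{\ell,s}-\varphi_s(G_{n,\ell})|+w_\ell\operatorname{Var}T_{\ell,s}\Big)\to0 .$$

The individual variances may diverge. Let $\widehat G_n$ minimize, to within $1/n$,

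$$\sum_{s\ge1}2^{-s}\min\Big(1,\Big|\varphi_s(F)-\sum_\ell w_\ell T_{\ell,s}\Big|\Big)\tag{1}$$

over all distributions $F$ on $[0,\infty)$. The sample space is countable, so measurability is automatic.

A *block model* specifies, for each $n$ and $\ell=0,\dots,L$, a non-empty set of admissible vectors $(Q_j,\ j\in\Delta_\ell)$. It consists of all arrays whose blocks are admissible.

**Theorem 1.**

*(i) If $(G_n)$ is tight and (A) holds, then $\widehat G_n$ is consistent.*

*(ii) Assumptions (P1)–(P4) imply tightness and (A).*

*(iii) If some estimator is consistent for all arrays of a block model, then (A) holds for all these arrays, with one choice of the statistics $T_{\ell,s}$.*

**An explicit criterion** We turn to very sparse data. Let $\mu_r(F):=\int u^r\,dF(u)$.

**Assumptions (S):**

- (S1) $n\tau^R=O(1)$ for an integer $R\ge2$, and $\min_\ell n_\ell\to\infty$.
- (S2) $\mathcal F$ is a known, non-empty, weakly compact set of distributions on $[0,\infty)$ with $\sup_{F\in\mathcal F}\mu_R(F)<\infty$.

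We consider the arrays satisfying

$$\max_\ell\Pi(G_{n,\ell},\mathcal F)\to0,\qquad \max_\ell\mu_R(G_{n,\ell})=O(1).\tag{2}$$

As in (P1), the convergence may be arbitrarily slow, and the $Q_j$ may differ within a block. An array is *exact* if in each block all $Q_j$ equal one member of $\mathcal F$, which may depend on the block and on $n$. Exact arrays satisfy (2) and form a block model.

A *pattern* is a vector $\alpha=(\alpha_1,\dots,\alpha_{R-1})$ of non-negative integers. Patterns are ordered coordinatewise. Put $|\alpha|:=\sum_r\alpha_r$ and

$$\mu^\alpha(F):=\prod_{r=1}^{R-1}\mu_r(F)^{\alpha_r},\qquad \kappa_n(m,\alpha):=\frac nm\prod_{r=1}^{R-1}(m\tau^r)^{\alpha_r}.$$

To interpret $\kappa_n(m,\alpha)$, let all blocks have size $m$. It is then the typical order of the expected number of within-block collections of cells in which the count $r$ occurs $\alpha_r$ times. The patterns *visible* at block size $m$ and level $t$ are

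$$\mathcal A_n(m,t):=\{\alpha:\ \kappa_n(m,\beta)\ge t\ \text{ for all }0\ne\beta\le\alpha\}.$$

This is a *lower set*: it contains $0$, and with any pattern it contains all smaller ones. It increases with $m$ and decreases with $t$.

For a lower set $\mathcal A$ and a continuous function $g$ on $\mathcal F$, define

$$\operatorname{dist}(g,\mathcal A):=\inf_{p\in\operatorname{span}\{\mu^\alpha:\,\alpha\in\mathcal A\}}\ \max_{F\in\mathcal F}|g(F)-p(F)|,\qquad \mathcal E(\mathcal A):=\sum_{s\ge1}2^{-s}\operatorname{dist}(\varphi_s,\mathcal A)\le1 .$$

Our criterion is

$$\sum_\ell w_\ell\,\mathcal E\big(\mathcal A_n(n_\ell,t)\big)\to0\quad\text{for every }t>0.\tag{V}$$

To construct the estimator, let $t_n$ be the largest integer $t\in[1,n]$ for which the sum in (V) is at most $1/t$. Let $Z_{\ell,r}$ be the number of cells $j\in\Delta_\ell$ with $y_j=r$, and set

$$U_{\ell,\alpha}:=\prod_{r=1}^{R-1}\Big(\frac{r!}{n_\ell\tau^r}\Big)^{\alpha_r}(Z_{\ell,r})_{\alpha_r},$$

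where $(z)_k=z(z-1)\cdots(z-k+1)$. For a vector $H=(H_1,\dots,H_L)$ of probability measures on $\mathcal F$, put

$$D_\alpha(H):=\max_{m\ge1:\ \alpha\in\mathcal A_n(m,t_n)}\ \Big|\sum_{\ell:\,n_\ell\ge m}w_\ell\Big(U_{\ell,\alpha}-\int\mu^\alpha\,dH_\ell\Big)\Big|,$$

with $\max\emptyset=0$. Let $\widehat H$ minimize $J(H):=\sum_\alpha2^{-|\alpha|}\min(1,D_\alpha(H))$ to within $1/n$, and define

$$\widetilde G_n:=w_0\delta_0+\sum_\ell w_\ell\int_{\mathcal F}F\,\widehat H_\ell(dF).\tag{3}$$

This estimator uses neither the speed of convergence nor the bound in (2).

**Theorem 2.** *Under assumptions (S), the following are equivalent.*

*(a) Condition (V) holds.*

*(b) The estimator (3) is consistent for every array satisfying (2).*

*(c) Some estimator is consistent for every exact array.*

For power law designs the criterion involves a single set of patterns. Away from boundary cases it also gives the exact limiting risk for linear functionals.

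**Corollary 1.** *Assume (S2). Let $\tau\asymp n^{-a}$ and, uniformly in $\ell$, $n_\ell\asymp n^b$, where $aR>1$ and $0<b<1$. Put*

$$\mathcal A_{a,b}:=\Big\{\alpha:\ \sum_r\alpha_r(ar-b)_+<1-b\Big\}.$$

*Then (V) holds if and only if $\mathcal E(\mathcal A_{a,b})=0$. Suppose also that no pattern satisfies $\sum_r\alpha_r(ar-b)_+=1-b$. Then for $g(F)=\int f\,dF$, with $f$ bounded and continuous,*

$$\inf_{\hat g}\ \sup_{\text{exact arrays}}\mathbb E|\hat g-g(G_n)|\ \to\ \operatorname{dist}(g,\mathcal A_{a,b}).$$

**Corollary 2.** *Assume (S) and let $1\le d<R$. Suppose that the first $d$ moments distinguish the members of $\mathcal F$, and that $\mathcal F$ contains infinitely many linearly independent distributions with the same first $d-1$ moments. Then (V) holds if and only if*

$$\frac n{n_\ell}\,(n_\ell\tau^d)^k\to\infty\ \text{ in weight, for every }k\ge1.\tag{4}$$

For equal block sizes $m$ and $L\to\infty$, condition (4) says that $m\tau^d\ge L^{-o(1)}$.

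**Remark.** Assume (S).

(i) If two members of a parametric family $\mathcal F$ share their first $d-1$ moments, $d\le R$, then (P4) can hold for all exact arrays only if $n_\ell\tau^d\to\infty$ in weight.

(ii) The moment bound in (2) cannot be dropped. If $\mathcal F$ has at least two members, no estimator is consistent for all arrays with $\max_\ell\Pi(G_{n,\ell},\mathcal F)\to0$, whatever the partition.

**Examples:**

We assume (S1). All moments are bounded on the families below, so $R$ may be taken as large as needed. The necessity statements refer to block parameters that vary freely.

(a) *Constant frequencies within blocks.* Let $\mathcal F=\{\delta_c\}$, with $c$ in a non-degenerate compact interval. Corollary 2 applies with $d=1$. Thus (4) is the exact replacement for the sufficient condition $\tau\min_\ell n_\ell\to\infty$ of Radavičius (2020).

(b) *Negative binomial and zero-inflated counts.* Let $F=(1-p)\delta_0+p\,Gamma(\xi,\eta)$, with shape $\xi$ and scale $\eta$. The unknown parameters range over a non-degenerate compact box with positive coordinates. We have

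$$\mu_1=p\xi\eta,\qquad \mu_2/\mu_1=(\xi+1)\eta,\qquad \mu_3/\mu_2=(\xi+2)\eta .$$

Corollary 2 applies with $d=1$ if only $\eta$ is unknown, with $d=2$ if $\xi$ and $\eta$ are unknown, and with $d=3$ if all three parameters are unknown. Indeed, $d$ moments determine the parameters, and near an interior point one can vary $\eta$ while keeping $d-1$ moments fixed. Distributions with different $\eta$ are linearly independent because their tails have different exponential rates.

(c) *Binomial latent frequencies.* Let $F_\theta=Binomial(K,\theta)$, $\theta\in[0,1]$, with $K\ge1$ known. Then (V) holds if and only if

$$n\,n_\ell^{K-1}\tau^K\to\infty\quad\text{in weight}.$$

To see this, note that $\mu_1=K\theta$, that $\mu_r$ is a polynomial in $\theta$ of degree at most $r$, and that $\varphi_s=(1-\theta+\theta e^{-s})^K$ has degree $K$. Write $v_k=(n/m)(m\tau)^k$, where $m=n_\ell$. Since $v_k\ge v_K^{k/K}$ for $k\le K$, a large $v_K$ makes the patterns of $\mu_1,\dots,\mu_1^K$ visible, and then $\mathcal E=0$.

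Conversely, let $v_K<t$ and $\tau\le1$. If $m\tau\le1$, then $\kappa_n(m,\alpha)\le v_K<t$ whenever $\sum_rr\alpha_r\ge K$. If $m\tau>1$, then $n\tau^r\le v_K<t$ for all $r\ge1$, so only $\alpha=0$ is visible. In both cases the visible products have degree less than $K$, and $\mathcal E$ is bounded away from zero.

For $K=2$ and $\tau=n^{-2/3}$ the threshold is $n_\ell\gg n^{1/3}$, while (P4) requires $n_\ell\gg n^{2/3}$. Between these scales (3) is consistent, although each block contains no observation with probability tending to one.

(d) *Poisson and geometric counts with a common mean.* Let $F=(1-p)\delta_c+p\,Gamma(1,c)$, with $p\in[0,1]$ and $c$ in a compact subinterval of $(0,\infty)$. Here $c=\mu_1$ and $p=\mu_2/\mu_1^2-1$. Hence $\varphi_s$ is affine in $\mu_2$, with coefficients continuous in $\mu_1$, and is approximated by combinations of $\mu_1^k$ and $\mu_1^k\mu_2$. So (V) holds if $n_\ell\tau\to\infty$ in weight and $n\tau^2\to\infty$, while (P4) requires $n_\ell\tau^2\to\infty$ in weight.

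## 3. Proofs

Constants $C$ do not depend on $n$ or $\ell$ and may change between occurrences. The total variation norm is $\|\cdot\|$, so that $\|P\|=1$ for a probability measure. For distributions on a countable set, let $h(P,P'):=\sum_y\sqrt{P(y)P'(y)}$. This affinity is multiplicative over products and is at least $1-\|P-P'\|/2$. The two error probabilities of any test between $P$ and $P'$ sum to at least $h(P,P')^2/2$.

**Lemma 1.** *Let $(P_q)$ be a family of distributions on a countable set, let $\varphi(q)\in[0,1]$, and put*

$$\rho:=\inf_{T\text{ bounded}}\ \sup_q\big(|\mathbb E_qT-\varphi(q)|+w\operatorname{Var}_qT\big).\tag{5}$$

*If $0<\varepsilon<1$, $\rho>\varepsilon$ and $0<w\le\varepsilon^2/16$, then there are finitely supported priors $\pi^\pm$ with*

$$\int\varphi\,d(\pi^+-\pi^-)\ge\varepsilon,\qquad h\Big(\int P_q\,d\pi^+,\int P_q\,d\pi^-\Big)\ge1-4w .$$

*Proof.* Let $\nu=(\nu^+,\nu^-)$ range over pairs of finitely supported non-negative measures whose masses $a^\pm$ sum to one. Put $p^\pm=\int P_q\,d\nu^\pm$ and

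$$\Lambda(T,\nu):=\int\varphi\,d(\nu^+-\nu^-)-\sum_yT\,(p^+-p^-)+w\sum_yT^2(p^++p^-).$$

Then $\sup_\nu\Lambda(T,\nu)=\sup_q(|\mathbb E_qT-\varphi(q)|+w\mathbb E_qT^2)\ge\rho$.

The cube $\{|T|\le1/(2w)\}$ is compact in the product topology. On it $\Lambda$ is continuous and convex in $T$, and it is affine in $\nu$. By the minimax theorem of Fan (1953), $\min_T$ and $\sup_\nu$ can be interchanged. Hence $\min_T\Lambda(T,\nu)>\varepsilon$ for some $\nu$. With $0/0=0$, the minimum is attained at $T=(p^+-p^-)/(2w(p^++p^-))$, which gives

$$\int\varphi\,d(\nu^+-\nu^-)-\frac{\chi}{4w}>\varepsilon,\qquad \chi:=\sum_y\frac{(p^+-p^-)^2}{p^++p^-}.$$

Thus $\chi\le4w$, and the Cauchy–Schwarz inequality gives $|1-2a^\pm|=|a^+-a^-|\le2\sqrt w<1$.

Set $\pi^\pm=\nu^\pm/a^\pm$. Each integral $\int\varphi\,d\pi^\pm$ is within $2\sqrt w$ of $2\int\varphi\,d\nu^\pm$, so their difference is at least $2\varepsilon-4\sqrt w\ge\varepsilon$. Since $a^+a^-\le1/4$, the affinity is at least

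$$2\sum_y\sqrt{p^+p^-}=1-\sum_y\big(\sqrt{p^+}-\sqrt{p^-}\big)^2\ge1-\chi\ge1-4w.\qquad\square$$

In Lemmas 2–4 we assume (S). Let $M\ge1$ bound $\mu_R$ on $\mathcal F$ and, when an array satisfying (2) is given, also $\max_\ell\mu_R(G_{n,\ell})$ for large $n$. The set $\{F:\mu_R(F)\le M\}$ is weakly compact. On it the functions $\mu_r$, $r<R$, are bounded by $M$ and, by uniform integrability, uniformly continuous.

By Dickson's lemma, every set of patterns has finitely many minimal elements. Let $\partial\mathcal A$ be the set of minimal patterns outside a lower set $\mathcal A$. Put $\mathcal A^{[k]}:=\{\alpha\in\mathcal A:|\alpha|\le k\}$.

**Lemma 2.** *Let $g$ be continuous on $\mathcal F$.*

*(i) The map $\mathcal A\mapsto\operatorname{dist}(g,\mathcal A)$ is continuous under pointwise convergence of the indicators of lower sets.*

*(ii) $\operatorname{dist}(g,\mathcal A^{[k]})\to\operatorname{dist}(g,\mathcal A)$ as $k\to\infty$, uniformly over lower sets.*

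*(iii) For every lower set $\mathcal A$ there are probability measures $\pi^\pm$ on $\mathcal F$ such that $\int g\,d(\pi^+-\pi^-)=2\operatorname{dist}(g,\mathcal A)$ and*

$$\int\mu^\alpha\,d\pi^+=\int\mu^\alpha\,d\pi^-,\qquad\alpha\in\mathcal A.\tag{6}$$

*Proof.* Let $\mathcal A_i\to\mathcal A$. Eventually $\mathcal A_i$ avoids the finite set $\partial\mathcal A$, so $\mathcal A_i\subset\mathcal A$. Also, every finite subset of $\mathcal A$ eventually lies in $\mathcal A_i$. This proves (i).

The lower sets form a compact space. On it the continuous functions $\operatorname{dist}(g,\mathcal A^{[k]})$ decrease to a continuous limit, so Dini's theorem gives (ii).

For (iii) we may assume that the distance is positive. The Hahn–Banach and Riesz theorems give a signed measure of norm one which annihilates $\mu^\alpha$, $\alpha\in\mathcal A$, and integrates $g$ to $\operatorname{dist}(g,\mathcal A)$. It annihilates constants, so it has the form $(\pi^+-\pi^-)/2$. $\square$

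**Lemma 3.** *For every array satisfying (2) and every pattern $\alpha$, uniformly in $\ell$ as $n\to\infty$,*

$$\mathbb EU_{\ell,\alpha}-\mu^\alpha(G_{n,\ell})\to0,\qquad w_\ell\operatorname{Var}U_{\ell,\alpha}\le C\sum_{0\ne\beta\le\alpha}\frac1{\kappa_n(n_\ell,\beta)}.$$

*The bounds depend on the array only through $M$.*

*Proof.* Put $m=n_\ell$ and $k=|\alpha|$. Let the list $r_1,\dots,r_k$ contain each $r$ exactly $\alpha_r$ times. The product $\prod_r(Z_{\ell,r})_{\alpha_r}$ counts the tuples $(j_1,\dots,j_k)$ of distinct cells of $\Delta_\ell$ with $y_{j_i}=r_i$ for all $i$. Therefore

$$\mathbb EU_{\ell,\alpha}=m^{-k}\sum_{j_1,\dots,j_k\text{ distinct}}\ \prod_{i=1}^kx_{j_i,r_i},\qquad x_{j,r}:=\int u^re^{-\tau u}\,dQ_j(u).$$

The averages $\bar x_r=m^{-1}\sum_{j\in\Delta_\ell}x_{j,r}$ satisfy $0\le\mu_r(G_{n,\ell})-\bar x_r\le\tau M$. Moreover,

$$x_{j,r}\le\mu_R(Q_j)^{r/R}\le(mM)^{r/R}\le Mm^{1-1/R}.$$

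Adding the tuples with a repeated cell thus changes the expectation by at most $k^2M^km^{-1/R}$, and turns it into $\prod_i\bar x_{r_i}$. The first assertion follows from (S1).

Indicators of disjoint tuples are independent. For overlapping tuples we bound the covariance by the expectation of the product, which vanishes unless the shared cells are assigned the same counts. Suppose that $\beta_r$ shared cells are assigned the count $r$, where $0\ne\beta\le\alpha$. The two tuples then prescribe this count for $2\alpha_r-\beta_r$ distinct cells.

Since $\sum_{j\in\Delta_\ell}\mathbb P\{y_j=r\}\le Mm\tau^r$, all such pairs together contribute at most $C\prod_r(m\tau^r)^{2\alpha_r-\beta_r}$. After normalization this becomes

$$C\prod_r(m\tau^r)^{-\beta_r}=\frac{C}{w_\ell\,\kappa_n(m,\beta)}.$$

Summing over $\beta$ completes the proof. $\square$

For the lower bounds, let $P_F:=\int Poisson(\tau u)\,dF(u)$ and $\Gamma_r:=(\delta_1-\delta_0)^{*r}/r!$, where $*$ denotes convolution. Then $\|\Gamma_r\|\le2$. The $r$-th derivative of $z\mapsto Poisson(z)$ is $r!\,\Gamma_r*Poisson(z)$. Taylor's formula, integrated over $F$, gives

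$$\Big\|P_F-\sum_{r=0}^k\tau^r\mu_r(F)\Gamma_r\Big\|\le2\tau^{k+1}\mu_{k+1}(|F|)\tag{7}$$

for every finite signed measure $F$ for which the right side is finite.

**Lemma 4.** *Let $m=m(n)\le n$, where $n$ may run along a subsequence. Suppose that each of the sequences $m\tau^r$, $1\le r<R$, and $\kappa_n(m,\beta)$, $\beta\ne0$, is bounded or tends to infinity. Put*

$$\mathcal A:=\{\alpha:\ \kappa_n(m,\beta)\to\infty\ \text{ for all }0\ne\beta\le\alpha\}.$$

*If probability measures $\pi^\pm$ on $\mathcal F$ satisfy (6), then*

$$\Big\|\int P_F^{\otimes m}\,d(\pi^+-\pi^-)\Big\|\le C\,\frac mn\Big(n\tau^R+\sum_{\beta\in\partial\mathcal A}\kappa_n(m,\beta)\Big)=O\Big(\frac mn\Big).\tag{8}$$

*Proof.* Let $d\in\{0,\dots,R-1\}$ be such that $m\tau^r\to\infty$ for $1\le r\le d$ and $m\tau^{d+1}=O(1)$. It exists by (S1). Write

$$B_F:=\sum_{r=0}^d\tau^r\mu_r(F)\Gamma_r,\qquad \bar P_F:=B_F+\sum_{d<r<R}\tau^r\mu_r(F)\Gamma_r .$$

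By (7), uniformly on $\mathcal F$ and for $i\le m$,

$$\|B_F\|^i\le(1+2M\tau^{d+1})^m\le C,\qquad \|\bar P_F^{\otimes m}-P_F^{\otimes m}\|\le(1+2M\tau^R)^m-1\le Cm\tau^R .$$

It is therefore enough to treat $\bar P_F^{\otimes m}$.

Expand $\bar P_F^{\otimes m}=\sum_\alpha W_\alpha(F)$, the sum running over patterns with $\alpha_1=\dots=\alpha_d=0$. Here $W_\alpha(F)$ collects the terms in which $\tau^r\mu_r(F)\Gamma_r$ is chosen in $\alpha_r$ factors, for each $r>d$, and $B_F$ in the remaining factors. There are at most $m^{|\alpha|}/\prod_r\alpha_r!$ such terms, so

$$\|W_\alpha(F)\|\le C\prod_{d<r<R}\frac{(2Mm\tau^r)^{\alpha_r}}{\alpha_r!},\tag{9}$$

with $C$ independent of $\alpha$.

First let $\alpha\in\mathcal A$. As a function of $F$, $W_\alpha$ is a finite combination of products $\mu^{\alpha+\gamma}$ with $\gamma$ supported on $\{1,\dots,d\}$. The coefficients are signed measures not depending on $F$. Every non-zero pattern below $\alpha+\gamma$ has the form $\alpha'+\gamma'$ with $\alpha'\le\alpha$ and $\gamma'\le\gamma$. Since $\kappa_n(m,0)\ge1$,

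$$\kappa_n(m,\alpha'+\gamma')=\kappa_n(m,\alpha')\prod_{r\le d}(m\tau^r)^{\gamma'_r}\to\infty .$$

Hence $\alpha+\gamma\in\mathcal A$, and (6) gives $\int W_\alpha\,d(\pi^+-\pi^-)=0$.

Every remaining $\alpha$ dominates some $\beta\in\partial\mathcal A$. By (9), the terms with $\alpha\ge\beta$ have total norm at most

$$C\prod_r(2Mm\tau^r)^{\beta_r}\exp\Big(2M\sum_{d<r<R}m\tau^r\Big)\le C\,\frac mn\,\kappa_n(m,\beta).$$

This proves the inequality in (8). Finally, $\partial\mathcal A$ is finite, and for $\beta\in\partial\mathcal A$ the sequence $\kappa_n(m,\beta)$ is bounded, by the minimality of $\beta$. $\square$

**Proof of Theorem 1.** (i) By (A), the independence of the blocks and Chebyshev's inequality, the value of (1) at $F=G_n$ tends to zero in probability. The same then holds at $\widehat G_n$. Hence $\varphi_s(\widehat G_n)-\varphi_s(G_n)\to0$ in probability for each $s$.

Every subsequence has a further subsequence along which these convergences are almost sure and $G_n$ has a weak limit $G$. The numbers $\varphi_s$ are the moments of the bounded variable $e^{-u}$, so $\widehat G_n\to G$ weakly, almost surely, along that subsequence. This proves consistency.

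(ii) Under (P1)–(P3) the sequence $G_n$ converges weakly (Radavičius 2020, Lemma 2), so it is tight. Take $T_{\ell,s}=\varphi_s(F_{\hat\theta_\ell})$. Since $|\varphi_s(F)-\varphi_s(F')|\le(s+1)\Pi(F,F')$, conditions (P1), (P3) and (P4) give

$$\sum_\ell w_\ell\,\mathbb E|T_{\ell,s}-\varphi_s(G_{n,\ell})|\to0 .$$

Each expectation here bounds both the absolute bias and the variance of $T_{\ell,s}\in[0,1]$.

(iii) Fix $s$. Let $S$ be the value of $\varphi_s$ at the given estimator, and let $r_n\le1$ be the supremum of $\mathbb E(S-\varphi_s(G_n))^2$ over the model. The rows of an array can be chosen separately for each $n$, so $r_n\to0$.

Let $\rho_\ell\le1$ be the quantity (5) for block $\ell$, with $q$ its admissible vector, $\varphi(q)=\varphi_s(G_{n,\ell})$ and $w=w_\ell$. It suffices to prove

$$\sum_\ell w_\ell\rho_\ell\to0,\tag{10}$$

because statistics attaining $\rho_\ell$ to within $1/n$ then satisfy (A).

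Consider a block $\ell$ and fix admissible vectors in all other blocks. Let $c$ be their contribution to $\varphi_s(G_n)$. The statistic

$$T=\big(\mathbb E[S\mid y_j,\ j\in\Delta_\ell]-c\big)/w_\ell$$

does not depend on $q$, and its mean squared error for $\varphi(q)$ is at most $r_n/w_\ell^2$. Hence

$$\rho_\ell\le2\sqrt{r_n}/w_\ell.\tag{11}$$

Suppose that (10) fails. Then for some $\varepsilon\in(0,1)$ and along a subsequence, the set $I=\{\ell:\rho_\ell>\varepsilon\}$ has total weight at least $\varepsilon$. By (11), $\max_{\ell\in I}w_\ell\to0$, so Lemma 1 eventually applies to every block of $I$. Draw the vectors of these blocks independently, either all from the priors $\pi_\ell^+$ or all from the priors $\pi_\ell^-$, and keep the other blocks fixed.

The two resulting laws of the data have affinity at least $\prod_{\ell\in I}(1-4w_\ell)\ge e^{-8}$. The two prior means of $\varphi_s(G_n)$ differ by at least $\varepsilon^2$, and the prior variances are at most $\sum_{\ell\in I}w_\ell^2\to0$. Comparing $S$ with the midpoint of the means gives a test whose error probabilities tend to zero. This contradicts the bound on the affinity. $\square$

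**Proof of Theorem 2.** *(a) implies (b).* By (V), $t_n\to\infty$. Let $F_\ell\in\mathcal F$ be nearest to $G_{n,\ell}$, and put $H^0_\ell=\delta_{F_\ell}$. Fix a pattern $\alpha$. By (2), Lemma 3 and the uniform continuity of the moments,

$$\max_\ell|\mathbb EU_{\ell,\alpha}-\mu^\alpha(F_\ell)|\to0 .$$

Arrange the blocks with $\alpha\in\mathcal A_n(n_\ell,t_n)$ by decreasing size. The sums defining $D_\alpha$ are partial sums along this list. Over the list, $\sum w_\ell^2\operatorname{Var}U_{\ell,\alpha}\le C/t_n$ by Lemma 3. Kolmogorov's maximal inequality gives $D_\alpha(H^0)\to0$ in probability. It follows that $J(H^0)$, then $J(\widehat H)$, and then every $D_\alpha(\widehat H)$ tend to zero in probability.

Fix $s$ and $\varepsilon>0$. By Lemma 2(ii), choose $k$ so that $\operatorname{dist}(\varphi_s,\mathcal A^{[k]})\le\operatorname{dist}(\varphi_s,\mathcal A)+\varepsilon$ for all lower sets $\mathcal A$. There are finitely many lower sets $\mathcal B\subset\{|\alpha|\le k\}$. For each of them fix $p_{\mathcal B}\in\operatorname{span}\{\mu^\alpha:\alpha\in\mathcal B\}$ with

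$$\max_{\mathcal F}|\varphi_s-p_{\mathcal B}|\le\operatorname{dist}(\varphi_s,\mathcal B)+\varepsilon .$$

These polynomials do not depend on $n$.

Let $I_{\mathcal B}=\{\ell:\mathcal A_n(n_\ell,t_n)^{[k]}=\mathcal B\}$. Since $\mathcal A_n(m,t_n)$ increases with $m$, a non-empty $I_{\mathcal B}$ has the form $\{\ell:m\le n_\ell<m'\}$, with $\mathcal B\subset\mathcal A_n(m,t_n)\subset\mathcal A_n(m',t_n)$. Thus, for $\alpha\in\mathcal B$,

$$\Big|\sum_{\ell\in I_{\mathcal B}}w_\ell\int\mu^\alpha\,d(\widehat H_\ell-H^0_\ell)\Big|\le2D_\alpha(\widehat H)+2D_\alpha(H^0)=o_P(1).$$

Replacing $\varphi_s$ by $p_{\mathcal B}$ on the blocks of $I_{\mathcal B}$, we obtain

$$\Big|\sum_\ell w_\ell\int\varphi_s\,d(\widehat H_\ell-H^0_\ell)\Big|\le2\sum_\ell w_\ell\operatorname{dist}\big(\varphi_s,\mathcal A_n(n_\ell,t_n)\big)+4\varepsilon+o_P(1)\le\frac{2^{s+1}}{t_n}+4\varepsilon+o_P(1).$$

Also $w_0\to0$ and $\max_\ell|\varphi_s(F_\ell)-\varphi_s(G_{n,\ell})|\to0$. Hence $\varphi_s(\widetilde G_n)-\varphi_s(G_n)\to0$ in probability. The sequence $(G_n)$ is tight by (2), and consistency follows as in Theorem 1(i).

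*(b) implies (c),* because exact arrays satisfy (2).

*(c) implies (a).* Suppose that (c) holds and (V) fails. Then for some $s$ and $t$, the sum $\sum_\ell w_\ell\operatorname{dist}(\varphi_s,\mathcal A_n(n_\ell,t))$ does not tend to zero. On the other hand, (10) holds for the model of exact arrays.

Along a subsequence we can therefore select one block for each $n$, of size $m$ and weight $w=m/n$, with $\operatorname{dist}(\varphi_s,\mathcal A_n(m,t))\ge\varepsilon>0$ and $\rho_\ell\to0$. So there are statistics $T$ of $m$ independent counts with law $P_F$ such that

$$\sup_{F\in\mathcal F}|\mathbb E_FT-\varphi_s(F)|\to0,\qquad w\sup_{F\in\mathcal F}\operatorname{Var}_FT\to0.\tag{12}$$

By a diagonal argument we may assume that $w$ converges and that the hypotheses of Lemma 4 on $m$ hold. Let $\mathcal A$ and $d$ be as in that lemma and its proof. Every finite subset of $\mathcal A$ eventually lies in $\mathcal A_n(m,t)$, so $\operatorname{dist}(\varphi_s,\mathcal A)\ge\varepsilon$.

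Suppose first that $w\to0$. Take $\pi^\pm$ from Lemma 2(iii) with $g=\varphi_s$, and put $P^\pm=\int P_F^{\otimes m}\,d\pi^\pm$. By (12), $\mathbb E^+T-\mathbb E^-T\ge2\varepsilon-o(1)$. But the Cauchy–Schwarz inequality, (8) and (12) give

$$(\mathbb E^+T-\mathbb E^-T)^2\le\|P^+-P^-\|\,(\mathbb E^+T^2+\mathbb E^-T^2)\le Cw\Big(1+\sup_F\operatorname{Var}_FT\Big)\to0,$$

a contradiction.

Suppose now that $w$ has a positive limit. By (12), $T$ is consistent for $\varphi_s(F)$. The set $\mathcal A$ contains all patterns supported on $\{1,\dots,d\}$. If $\varphi_s$ were a function of $(\mu_1,\dots,\mu_d)$ on $\mathcal F$, that function would be continuous by compactness, and the Weierstrass theorem would give $\operatorname{dist}(\varphi_s,\mathcal A)=0$.

Hence there are $F,F'\in\mathcal F$ with the same first $d$ moments and $\varphi_s(F)\ne\varphi_s(F')$. By (7), $\|P_F-P_{F'}\|\le4M\tau^{d+1}=O(1/m)$. The affinity of $P_F^{\otimes m}$ and $P_{F'}^{\otimes m}$ is therefore bounded away from zero, which contradicts the consistency of $T$. $\square$

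**Proof of Corollary 1.** Uniformly in $\ell$,

$$\kappa_n(n_\ell,\beta)\asymp n^{\,1-b-\sum_r\beta_r(ar-b)}.$$

Thus Lemma 4 applies to any sequence of blocks, with $\mathcal A=\mathcal A_{a,b}$. The numbers $\kappa_n(n_\ell,\beta)$, $\beta\in\partial\mathcal A_{a,b}$, have a common bound. For $t$ above this bound, $\mathcal A_n(n_\ell,t)\to\mathcal A_{a,b}$ along any sequence of blocks. By Lemma 2(i), the sum in (V) then tends to $\mathcal E(\mathcal A_{a,b})$. The sum is monotone in $t$, so the first assertion follows.

For the upper bound on the risk, take a finite combination $p=\sum c_\alpha\mu^\alpha$ over $\alpha\in\mathcal A_{a,b}$, and put $\hat g=\sum_\ell w_\ell\sum_\alpha c_\alpha U_{\ell,\alpha}$. By Lemma 3, uniformly over exact arrays, its variance tends to zero and its absolute bias is at most $\max_{\mathcal F}|g-p|+o(1)$. It remains to take the infimum over $p$.

For the lower bound, let $\beta\in\partial\mathcal A_{a,b}$. By minimality, $\beta_r=0$ whenever $ar\le b$. Since equality is excluded, $\sum_r\beta_r(ar-b)>1-b$, and so $\kappa_n(n_\ell,\beta)\to0$. Also $n\tau^R\to0$.

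Take $\pi^\pm$ from Lemma 2(iii). Draw the distributions of blocks $1,\dots,L$ independently, either all from $\pi^+$ or all from $\pi^-$, and keep block $0$ fixed. Lemma 4, applied to the worst block for each $n$, shows that the two laws of block $\ell$ are at distance $o(w_\ell)$, uniformly in $\ell$. The two laws of the whole sample are therefore at distance $o(1)$.

Since $\max_\ell w_\ell\to0$, the variable $g(G_n)$ converges in mean to $\int g\,d\pi^\pm$ under the respective priors. These limits differ by $2\operatorname{dist}(g,\mathcal A_{a,b})$. Hence the two Bayes risks of any estimator sum to at least $2\operatorname{dist}(g,\mathcal A_{a,b})-o(1)$. $\square$

**Proof of Corollary 2.** We may assume $\tau\le1$. Let $|\beta|=k$. Then $\kappa_n(m,\beta)\ge(n/m)(m\tau^d)^k$ if $\beta$ is supported on $\{r\le d\}$, and the reverse inequality holds if $\beta$ is supported on $\{r\ge d\}$.

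Suppose that (4) holds, and fix $k$ and $t$. Outside blocks of total weight $o(1)$, the set $\mathcal A_n(n_\ell,t)$ contains all patterns supported on $\{r\le d\}$ with $|\alpha|\le k$. By the Stone–Weierstrass theorem, the value of $\mathcal E$ at this set of patterns tends to zero as $k\to\infty$. This proves (V).

Suppose that (4) fails. Then for some $k$ and $t$, and along a subsequence, blocks of total weight bounded away from zero satisfy

$$\mathcal A_n(n_\ell,t)\subset\mathcal A^*:=\Big\{\alpha:\ \sum_{r\ge d}\alpha_r<k\Big\}.$$

It suffices to show that $\mathcal E(\mathcal A^*)>0$. On a set where the first $d-1$ moments are constant, the functions $\mu^\alpha$, $\alpha\in\mathcal A^*$, span a space of dimension at most $q:=k^R$. Choose linearly independent $F_0,\dots,F_q\in\mathcal F$ in such a set.

If $\mathcal E(\mathcal A^*)=0$, then the vectors $(\varphi_s(F_i))_{i=0}^q$, $s\ge0$, with $\varphi_0=1$, lie in a proper subspace of $\mathbb R^{q+1}$. A non-trivial combination $\sum_ic_iF_i$ then annihilates all polynomials in $e^{-u}$, and is therefore zero. This contradicts linear independence. $\square$

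**Proof of the Remark.** (i) Let $F_\theta\ne F_{\theta'}$ be the two members, and consider the two exact arrays in which every cell has the law $F_\theta$, respectively $F_{\theta'}$. By (7), $\|P_{F_\theta}-P_{F_{\theta'}}\|\le4M\tau^d$. On blocks with $n_\ell\tau^d<t$, the affinity of the two block laws is thus bounded away from zero. So is the sum of the two probabilities in (P4), for $\varepsilon<|\theta-\theta'|/2$. These blocks must have total weight $o(1)$.

(ii) Take $F\ne F'$ in $\mathcal F$ and put $A=\tau^{-1/R}$. Let $\sigma=\sigma^+-\sigma^-$ be the signed measure on $\{0,A,\dots,RA\}$ whose moments of orders $0,\dots,R-1$ equal those of $F-F'$ and whose $R$-th moment is zero. Solving the Vandermonde system gives $\|\sigma\|=O(1/A)$, so $\mu_{R+1}(|\sigma|)=O(1/\tau)$.

Apply (7) with $k=R-1$ to $F-F'$ and with $k=R$ to $\sigma$. This gives

$$\|P_{F+\sigma^-}-P_{F'+\sigma^+}\|=O(\tau^R)=O(1/n).$$

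The measures $F+\sigma^-$ and $F'+\sigma^+$ have equal mass, and after normalization they converge to $F$ and $F'$. Give all cells the first normalized law, or give all cells the second. Both arrays satisfy the first condition in (2). Their structural distributions differ, while the affinity of the two laws of the data stays bounded away from zero. No estimator is consistent for both. $\square$
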